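\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A One-Page Proof of the Hessian-based Generalization Bound\\ for Fine-Tuned Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the generalization bound of Ju, Li, and Zhang (2022) for fine-tuned neural networks. It says that the expected loss is at most $1+\epsilon$ times the empirical loss, plus a Hessian term of order $n^{-1/2}$, plus a remainder of order $n^{-3/4}$. The existing proofs of this bound and its variants combine a PAC-Bayes inequality, a Taylor expansion, and uniform convergence of Hessian matrices. We give a self-contained proof in one page, by applying a scalar Chernoff bound on a net of the weights. The technique is classical. Our observation is that it already yields the whole theorem, because the factor $1+\epsilon$ absorbs every fluctuation of order $n^{-1/2}$. The conclusion is stronger than the original: the Hessian term can be deleted, and the remainder is $O(p\log n/n)$ for a network with $p$ parameters. The original remainder also depends on the size of the network. We show that this is unavoidable: even with the Hessian term kept, the remainder must be of order $p/n$ in the worst case, up to logarithmic factors.
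\end{abstract}

\section{Introduction}

A pretrained network that is fine-tuned on a small dataset can overfit, and one would like to know which properties of the fine-tuned weights prevent this. Ju, Li, and Zhang~\cite{JLZ22} propose a quantity $\cH_i$ that measures how far layer $i$ has moved from its pretrained value, in the geometry given by the positive part of the loss Hessian. Their main theorem concerns a smooth $L$-layer network $f_{\hat W}$ whose loss is bounded by $C$. For $n$ training samples and a fixed small $\epsilon>0$, it states that with probability at least $0.99$, the expected loss $\cL$ and the empirical loss $\hat\cL$ satisfy
\begin{equation}\label{eq_jlz}
    \cL(f_{\hat W}) \le (1+\epsilon)\,\hat\cL(f_{\hat W})
    + \frac{(1+\epsilon)\sqrt{C}\sum_{i=1}^L\sqrt{\cH_i}}{\sqrt n} + \xi,
    \qquad \xi = O(n^{-3/4}).
\end{equation}

The proof in~\cite{JLZ22} is long. It applies a PAC-Bayes inequality to a Gaussian perturbation of the weights and removes the perturbation with a second-order expansion. It then shows by induction over the layers that the Hessian is Lipschitz, proves that empirical Hessians converge uniformly by matrix concentration on a net, and optimizes a covariance matrix for each layer.

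Our starting point is the factor $1+\epsilon$ in~\eqref{eq_jlz}. A loss in $[0,C]$ with mean $\cL$ has variance at most $C\cL$. Its sample mean therefore fluctuates on the scale $\sqrt{C\cL/n}\le \epsilon\cL + C/(4\epsilon n)$. Once a multiplicative error is allowed, no term of order $n^{-1/2}$ remains to be bounded. This suggests using the net for the loss itself instead of its Hessian, and doing so makes the other steps unnecessary. Table~\ref{table_intro} compares the two arguments.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Proof in \cite{JLZ22} & This paper \\
\midrule
Probabilistic tools & PAC-Bayes and matrix Bernstein & Scalar Chernoff bound \\
Regularity used & The Hessian is Lipschitz in $W$ & The loss is Lipschitz in $W$ \\
Net of the weights & Applied to the Hessian & Applied to the loss \\
Further steps & KL divergence, expansion, covariance tuning & None \\
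Additive error & Hessian term $+\;O(n^{-3/4})$ & $O(n^{-1}\log n)$ \\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of~\eqref{eq_jlz}. In both columns, the constant in $O(\cdot)$ depends on $\epsilon$, the size of the network, and the norms of the weights and inputs.}
\label{table_intro}
\end{table}

Our main contribution is this short proof of~\eqref{eq_jlz}; see Theorem~\ref{thm_main}. It allows the weights to depend on the training set in any way, holds for all $\epsilon>0$ at once, and gives an explicit remainder for every $n$.

Next, we ask whether anything is lost by placing the number of parameters $p$ in the remainder. We construct fine-tuned models with zero empirical loss and zero Hessian whose expected loss is at least of order $p/(n\log p)$, although their spectral norms and their distance from the initialization are bounded by constants; see Theorem~\ref{thm_lower}. Hence, under the hypotheses of~\cite{JLZ22}, no proof of~\eqref{eq_jlz} can improve our worst-case dependence on $p$ and $n$ by more than logarithmic factors.

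\subsection{Related work}

The argument of~\cite{JLZ22} was adapted to graph neural networks by Ju, Li, Sharma, and Zhang~\cite{JLSZ23}. Its most streamlined form that we know is due to Zhang, Li, and Ju~\cite{ZLJ24}, who use isotropic noise, assume a Lipschitz Hessian, and obtain a bound in terms of the Hessian trace. Both papers keep the PAC-Bayes inequality, the Taylor expansion, and the uniform convergence of Hessians. Lemire Paquin, Chaib-Draa, and Gigu\`ere~\cite{LCG26} derive different curvature bounds, without the factor $1+\epsilon$, by combining PAC-Bayes with Rademacher complexity.

The closest work to our proof is that of Long and Sedghi~\cite[Lemma 2.3]{LS20}. For bounded losses that are Lipschitz in $p$ parameters, they state a bound of the form $\cL\le(1+\epsilon)\hat\cL+O(p\log n/n)$ for large $n$. They describe it as essentially known, deduce it from a uniform convergence theorem of Haussler~\cite{Hau92}, and credit the use of Lipschitz parameterizations to Barron, Birg\'e, and Massart~\cite{BBM99}. Our inequality~\eqref{eq_main} is an explicit version of that bound, and we do not claim it as a new type of result. We avoid Haussler's theorem by following McAllester's proof of the Occam bound~\cite[Theorem 1]{McA13}, which consists of the relative Chernoff bound~\cite{AV77}, a union bound, and the AM--GM inequality. What we add is the observation that this argument proves~\eqref{eq_jlz} in full, which we have not seen recorded, together with a nearly matching lower bound.

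Dinh et al.~\cite{DPBB17} and Wen, Li, and Ma~\cite{WLM23} show in other settings that flatness alone does not determine generalization. Our lower bound adapts a construction of Magen and Shamir~\cite[Theorem 3]{MS23}, in which the initial matrix encodes the input and the update encodes a labeling. We make the loss smooth and locally constant, so that the Hessian vanishes, and we make the input dimension logarithmic, so that the bound is nearly linear in $p$.

\paragraph{Organization.}
Section~\ref{sec_main} gives the setting, the statements, and an outline of the arguments. Section~\ref{sec_conclude} closes with two questions. Appendix~\ref{sec_proofs} contains the proofs. The entire proof of~\eqref{eq_jlz} is Lemma~\ref{lemma_chernoff} together with Appendix~\ref{proof_main}.

\section{Generalization Bounds for Fine-tuned Models}\label{sec_main}

We first recall the setting of~\cite{JLZ22}. We then state the upper bound, examine how far its remainder and hypotheses can be improved, and outline the proofs.

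\subsection{Problem setup}\label{sec_setup}

Let $\cD$ be a distribution on $\R^d\times\{1,\dots,k\}$, and let $\cX$ be the support of its feature vectors. The training set consists of $n$ independent draws $(x_j,y_j)$ from $\cD$. A network has weights $W=(W_1,\dots,W_L)$ with $W_i\in\R^{d_i\times d_{i-1}}$, $d_0=d$, and $d_L=k$. With activations $\phi_1,\dots,\phi_L$, it computes
\[
    f_W(x)=\phi_L\big(W_L\,\phi_{L-1}(W_{L-1}\cdots\phi_1(W_1x))\big).
\]
For a loss $\ell:\R^k\times\{1,\dots,k\}\to\R$, write
\[
    \cL(f_W)=\E_{(x,y)\sim\cD}\,\ell(f_W(x),y),
    \qquad
    \hat\cL(f_W)=\frac1n\sum_{j=1}^n\ell(f_W(x_j),y_j).
\]
The pretrained weights $\hat W^{(s)}$ are fixed before the training set is drawn. The fine-tuned weights $\hat W$ may depend on the training set.

Three conventions are implicit in the statement of~\eqref{eq_jlz} and visible in its original proof, and we adopt them.
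\begin{itemize}
    \item A loss bounded by $C$ takes values in $[0,C]$. This is the hypothesis of the PAC-Bayes inequality in~\cite[Appendix A]{JLZ22}.
    \item The set $\cX$ is bounded. The constants $G$ and $C_1$ of~\cite{JLZ22} contain $\max_{x\in\cX}\norm{x}^3$.
    \item The constant in $\xi$ may depend on $\epsilon$, the architecture, the activations and loss, and bounds on the weights and inputs. In~\cite{JLZ22}, the coefficient $C_1$ of the $n^{-3/4}$ term contains $(\prod_i d_i\prod_i\norm{W_i}_2)^3$, and uniform convergence is proved over a ball of weights.
\end{itemize}
Section~\ref{sec_lower} shows that~\eqref{eq_jlz} is false if any one of them is simply dropped.

\paragraph{Notations.}
We regard $W$ as a vector in $\R^p$, where $p=\sum_i d_id_{i-1}$, with Euclidean norm $\norm{W}$. For a matrix, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms. Let $v_i$ be the vectorization of $\hat W_i-\hat W_i^{(s)}$. Let $\bH_i^+(x,y)$ be the Hessian of $\ell(f_W(x),y)$ with respect to $W_i$ at $W=\hat W$, with its negative eigenvalues replaced by zero. Then $\cH_i$ is the supremum of $v_i^\top\bH_i^+(x,y)\,v_i$ over the support of $\cD$. In particular, $\cH_i\ge0$.

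\subsection{Generalization bounds using a relative Chernoff bound}

For $r>0$, let $\cW_r=\{W:\norm{W-\hat W^{(s)}}\le r\}$. Let $K>0$ be a Lipschitz constant of the loss in the weights:
\begin{equation}\label{eq_lip}
    |\ell(f_W(x),y)-\ell(f_V(x),y)|\le K\norm{W-V}
    \quad\text{for all } W,V\in\cW_r,\ x\in\cX,\ y\in\{1,\dots,k\}.
\end{equation}
The existence of $K$ is part of the following theorem.

\begin{theorem}\label{thm_main}
Suppose that $\cX$ is bounded and that the activations and the functions $\ell(\cdot,y)$ are continuously differentiable. Fix $r,C>0$ and $\delta\in(0,1)$. Then~\eqref{eq_lip} holds for some finite $K$, and for each $n\ge1$ the following is true with probability at least $1-\delta$. For all $\epsilon>0$ and all $\hat W\in\cW_r$ whose loss lies in $[0,C]$ on the support of $\cD$,
\begin{equation}\label{eq_main}
    \cL(f_{\hat W})\le(1+\epsilon)\,\hat\cL(f_{\hat W})+\xi,
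    \qquad
    \xi=\frac{(1+\epsilon)^2C}{2\epsilon n}
    \left(p\log\Big(1+\frac{2Krn}{Cp}\Big)+2p+\log\frac1\delta\right).
\end{equation}
In particular, taking $\delta=0.01$ gives~\eqref{eq_jlz} for every fixed $\epsilon>0$.
\end{theorem}

The theorem of~\cite{JLZ22} assumes Lipschitz first and second derivatives, so its smoothness hypothesis implies ours. We add three comments on the scope of Theorem~\ref{thm_main}.

First, the radius need not be known in advance. Apply the theorem for each $r=1,2,\dots$ with failure probability $\delta/(r(r+1))$. These probabilities sum to $\delta$, so a single event covers the weights in all of $\R^p$, each with the remainder of the smallest such ball that contains it.

Second, if one reads~\eqref{eq_jlz} as a statement about a network chosen before the data, then no net is needed. Lemma~\ref{lemma_chernoff} alone gives $\xi=(1+\epsilon)^2C\log(1/\delta)/(2\epsilon n)$, even for unbounded $\cX$.

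Third, differentiability is used only to obtain~\eqref{eq_lip}. Hence~\eqref{eq_main} also holds for Lipschitz activations such as ReLU. The remark in Appendix~\ref{proof_main} gives an explicit $K$. It shows that the product of the spectral norms enters our remainder only through its logarithm.

\subsection{Sharpness of the remainder}\label{sec_lower}

One might hope that the Hessian term in~\eqref{eq_jlz} allows a remainder that does not grow with the size of the network. The next result rules this out.

\begin{theorem}\label{thm_lower}
Let $q\ge2$ be an integer and $m=2^q$. Consider a one-layer network with identity activation, $d=q+1$, and $k=q+m$, so that $p=(q+1)(q+m)$. There exist pretrained weights of spectral norm $1$ and a smooth loss with values in $[0,1]$, whose first three derivatives are bounded in operator norm by an absolute constant, with the following property. For every $n\ge m/4$, there are a distribution with $\norm{x}\le\sqrt2$ and a rule for choosing $\hat W\in\cW_1$ from the training set such that, with probability at least $1/2$,
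\[
    \hat\cL(f_{\hat W})=0,\qquad \cH_1=0,\qquad
    \cL(f_{\hat W})\ge\frac{m}{16n}\ge\frac{p}{64\,n\log_2p}.
\]
\end{theorem}

In these instances, $K$, $r$, and $C$ are absolute constants. For fixed $\epsilon$ and $\delta$, the remainder in~\eqref{eq_main} is therefore optimal up to logarithmic factors, with or without the Hessian term.

The same comparison can be made on the scale $n^{-3/4}$. Since $\log(1+u)\le4u^{1/4}$, Theorem~\ref{thm_main} gives $\xi=O((p/n)^{3/4})$ for $n\ge p$, with a constant that depends only on $\epsilon,\delta,C$, and $Kr$. Conversely, if~\eqref{eq_jlz} holds on the above instances with $\xi=An^{-3/4}$ for all $n$, then the case $n=m/4$ forces $A=\Omega((p/\log p)^{3/4})$.

Theorem~\ref{thm_lower} also explains why we do not reproduce the closed form for $\xi$ inside the proof in~\cite[Appendix A.1]{JLZ22}. There, the prior and the posterior share a covariance that is a function of $\hat W$ and is set to zero when the truncated Hessian vanishes. In that case the closed form reduces to $(1+\epsilon)^2C\log(1/\delta)/(2\epsilon n)$, which by Theorem~\ref{thm_lower} is too small for weights that depend on the training set. The stated bound~\eqref{eq_jlz} is correct for such weights, by Theorem~\ref{thm_main}.

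The other conventions of Section~\ref{sec_setup} are needed as well, as is the factor $1+\epsilon$.

\begin{proposition}\label{prop_needed}
The bound~\eqref{eq_jlz} becomes false under any one of the following changes:
(a) the loss may take values in $[-C,C]$;
(b) $\epsilon=0$;
(c) $\cD$ is arbitrary, with possibly unbounded $\cX$;
(d) $\hat W$ is unrestricted and $\xi$ may not depend on its size.
\end{proposition}

\subsection{Proof overview}

The proof of Theorem~\ref{thm_main} starts from a single network. The Chernoff bound gives $\cL\le(1+\epsilon)\hat\cL+O(t/n)$ except with probability $e^{-t}$. A net of $\cW_r$ with spacing of order $p/n$ has $e^{O(p\log n)}$ points, so $t=O(p\log n)$ handles all of them. Rounding $\hat W$ to the net changes both losses by $O(p/n)$. The total error is $O(p\log n/n)$, which fits inside the remainder of~\eqref{eq_jlz}.

For Theorem~\ref{thm_lower}, the fine-tuning update stores the set $T$ of inputs that are missing from the training set. The output of the network then identifies both the current input and $T$. A fixed loss, built from disjoint bumps with flat tops, charges $1$ exactly when the input lies in $T$.

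\section{Conclusion}\label{sec_conclude}

The Hessian-based bound of~\cite{JLZ22} follows from a scalar Chernoff bound on a net. It remains true without its Hessian term, and in the worst case that term does not reduce the dependence of the remainder on the number of parameters. These statements concern the inequality~\eqref{eq_jlz}. They do not conflict with the correlation between the Hessian measure and generalization that~\cite{JLZ22} observes in experiments. We also make no claim about the label-noise theorem of that paper, whose reweighted loss can be negative.

Two questions remain. First, the loss in Theorem~\ref{thm_lower} is designed for the lower bound. For standard losses and weights produced by gradient descent, does~\eqref{eq_jlz} hold with a remainder that is small when $n\ll p$? Second, can smoothness be used to close the logarithmic gap between Theorems~\ref{thm_main} and~\ref{thm_lower}?

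\appendix

\section{Proofs}\label{sec_proofs}

Our one probabilistic tool is the relative Chernoff bound, in the form used in~\cite[Theorem 1]{McA13}. We include its proof.

\begin{lemma}\label{lemma_chernoff}
Let $Z_1,\dots,Z_n\in[0,C]$ be i.i.d.\ with mean $\mu$ and average $\hat\mu$, and let $t>0$. With probability at least $1-e^{-t}$,
\[
    \mu\le(1+\epsilon)\hat\mu+\frac{(1+\epsilon)^2Ct}{2\epsilon n}
    \qquad\text{for all }\epsilon>0.
\]
\end{lemma}

\begin{proof}
We may assume that $C=1$, by rescaling, and that $\mu>0$. Let $\lambda=\sqrt{2t/(n\mu)}$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and $Z_1^2\le Z_1$,
\[
    \E\,e^{-\lambda Z_1}\le1-\lambda\mu+\lambda^2\mu/2\le e^{-\lambda\mu+\lambda^2\mu/2}.
\]
Markov's inequality and independence give
\[
    \Pr[\mu-\hat\mu\ge\lambda\mu]
    \le e^{-n\lambda^2\mu}\,\E\,e^{n\lambda(\mu-\hat\mu)}
    \le e^{-n\lambda^2\mu/2}=e^{-t}.
\]
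Outside this event, the AM--GM inequality shows that for every $\epsilon>0$,
\[
    \mu-\hat\mu\le\lambda\mu=\sqrt{\frac{2\mu t}{n}}
    \le\frac{\epsilon\mu}{1+\epsilon}+\frac{(1+\epsilon)t}{2\epsilon n}.
\]
Multiplying by $1+\epsilon$ and rearranging proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{proof_main}

\begin{proof}
For each of the $k$ labels $y$, the map $(W,x)\mapsto\ell(f_W(x),y)$ is a composition of continuously differentiable maps. Its gradient in $W$ is therefore bounded on the compact set $\cW_r\times\overline{\cX}$. As $\cW_r$ is convex, \eqref{eq_lip} holds for some finite $K>0$, which does not depend on $n$.

Let $\mu(W)$ and $\hat\mu(W)$ be the expected and empirical means of the loss of $f_W$ after clipping it to $[0,C]$. Clipping does not increase distances, so both are $K$-Lipschitz on $\cW_r$. At every $\hat W$ covered by the theorem, they equal $\cL(f_{\hat W})$ and $\hat\cL(f_{\hat W})$.

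Set $\eta=Cp/(Kn)$. If points of $\cW_r$ are pairwise more than $\eta$ apart, then the balls of radius $\eta/2$ around them are disjoint and lie in a ball of radius $r+\eta/2$. Comparing volumes, there are at most $(1+2r/\eta)^p$ such points. Fix a maximal set $\cN$ of this kind before drawing the sample. By maximality, every point of $\cW_r$ is within distance $\eta$ of $\cN$.

Apply Lemma~\ref{lemma_chernoff} to the clipped loss at each point of $\cN$, with $t=p\log(1+2r/\eta)+\log(1/\delta)$. With probability at least $1-|\cN|e^{-t}\ge1-\delta$, its conclusion holds at all of these points. On this event, take any $\hat W$ as in the theorem and any $\epsilon>0$, and choose $V\in\cN$ with $\norm{\hat W-V}\le\eta$. Then
\begin{align*}
    \cL(f_{\hat W})\le\mu(V)+K\eta
    &\le(1+\epsilon)\,\hat\mu(V)+\frac{(1+\epsilon)^2Ct}{2\epsilon n}+K\eta\\
    &\le(1+\epsilon)\,\hat\cL(f_{\hat W})+\frac{(1+\epsilon)^2Ct}{2\epsilon n}+(2+\epsilon)K\eta.
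\end{align*}
Since $K\eta=Cp/n$ and $2+\epsilon\le(1+\epsilon)^2/\epsilon$, this proves~\eqref{eq_main}.

Finally, for fixed $\epsilon$ and $\delta=0.01$, we have $\xi=O(n^{-1}\log n)=O(n^{-3/4})$. Adding the nonnegative Hessian term to the right-hand side of~\eqref{eq_main} gives~\eqref{eq_jlz}.
\end{proof}

\paragraph{Remark.}
The proof does not need the value of $K$, but the standard layer-by-layer estimate (see, e.g., \cite{LS20}) provides one without any differentiability. Suppose that the activations and the loss are $\kappa_0$-Lipschitz, with $\kappa_0\ge1$. Let $B\ge1$ bound the spectral norm of every layer on $\cW_r$. Let $R>0$ bound $\norm{x}$ on $\cX$ and the norm of each vector $\phi_i(0)\in\R^{d_i}$. With $z_0=x$, the layer outputs satisfy $\norm{z_i}\le R+\kappa_0B\norm{z_{i-1}}$, so $\norm{z_{i-1}}\le LR(\kappa_0B)^{i-1}$. Now turn $W$ into $V$ one layer at a time. Replacing layer $i$ changes the loss by at most $\kappa_0^2(\kappa_0B)^{L-i}\norm{W_i-V_i}_F\norm{z_{i-1}}$. Summing over $i$ and applying the Cauchy--Schwarz inequality gives~\eqref{eq_lip} with $K=L^{3/2}R\,\kappa_0^{L+1}B^{L-1}$.

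\subsection{Proof of Theorem~\ref{thm_lower}}

\begin{proof}
The unit ball of $\R^s$ contains $2^s$ points that are pairwise more than $1/2$ apart. Indeed, the balls of radius $1/2$ around a maximal such set cover the unit ball, and we can compare volumes. Choose such points $a_1,\dots,a_m$ in the unit ball of $\R^q$. Also choose such points $b_T$ in the unit ball of $\R^m$, one for each $T\subseteq\{1,\dots,m\}$.

Let $u_j=(a_j,1)\in\R^{q+1}$, so that $\norm{u_j}\le\sqrt2$. Define linear maps from $\R^q\times\R$ to $\R^q\times\R^m$ by
\[
    \hat W^{(s)}(a,\tau)=(a,0),\qquad W_T(a,\tau)=(a,\tau b_T).
\]
Then $\norm{\hat W^{(s)}}_2=1$ and $\norm{W_T-\hat W^{(s)}}_F=\norm{b_T}\le1$. The outputs $c_{j,T}=W_Tu_j=(a_j,b_T)$ are pairwise more than $1/2$ apart.

Next, fix a smooth function $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/100]$ and $0$ on $[1/25,\infty)$. For every label $y$, let
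\[
    \ell(z,y)=\sum_{T}\sum_{j\in T}\psi\big(\norm{z-c_{j,T}}^2\big).
\]
The summands are supported on disjoint closed balls of radius $1/5$, so $\ell$ takes values in $[0,1]$. On each ball, the first three derivatives of $z\mapsto\norm{z-c_{j,T}}^2$ have operator norms at most $2/5$, $2$, and $0$. By the chain rule, the first three derivatives of $\ell$ are bounded by a constant that depends only on $\psi$. Within distance $1/10$ of $c_{j,T}$, the loss is constant and equal to $\mathbf 1[j\in T]$. Hence, on input $u_j$, the network $f_{W_T}$ has loss $\mathbf 1[j\in T]$ and zero Hessian.

Let $\cD$ give mass $1/(4n)$ to each of $u_2,\dots,u_m$ and the remaining mass to $u_1$, always with label $1$. This is possible because $n\ge m/4$. Let $T$ be the set of $j$ for which $u_j$ does not occur in the training set, and take $\hat W=W_T$. Then $\hat\cL(f_{\hat W})=0$ and $\cH_1=0$.

The expected number of samples in $\{u_2,\dots,u_m\}$ is $(m-1)/4$. By Markov's inequality, this number is at most $(m-1)/2$ with probability at least $1/2$. In that case, at least $(m-1)/2\ge m/4$ of these points are unseen, and so $\cL(f_{\hat W})\ge m/(16n)$. The last inequality of the theorem follows from $p\le4qm\le4m\log_2p$.
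\end{proof}

\subsection{Proof of Proposition~\ref{prop_needed}}

\begin{proof}
For (a), take the constant loss $-C$. Every $\cH_i$ is zero, and~\eqref{eq_jlz} would require $\xi\ge\epsilon C$.

For (b), take $\hat W=\hat W^{(s)}$, so that every $\cH_i$ is zero, in any instance where the loss of this network has variance $\sigma^2>0$. By the central limit theorem, $\cL-\hat\cL\ge\sigma/\sqrt n$ with probability at least $0.1$ for all large $n$.

For (c) and (d), we adapt the classical example showing that the functions $\sin(wx)$ have infinite VC dimension~\cite{Vap95}. Take $L=d=k=1$, the identity activation, and pretrained weight $0$. Let the loss be a smooth $1$-periodic function $g:\R\to[0,1]$ that equals $0$ near $[0,\frac1{18}]$ and $1$ near $[\frac12,\frac12+\frac1{18}]$. For $j\ge1$, let $u_j=10^{j}$ in case (c) and $u_j=10^{-j}$ in case (d). Give $u_j$ probability $j^{-1/2}-(j+1)^{-1/2}$. Let $T$ be the set of $j<4(n+1)$ for which $u_j$ does not occur in the training set, and choose the weight
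\[
    \hat w=\frac12\sum_{i\in T}\frac1{u_i}.
\]
The weight satisfies $|\hat w|\le1$ in case (c), and the inputs satisfy $|u_j|\le1$ in case (d).

In the sum $\hat wu_j=\sum_{i\in T}u_j/(2u_i)$, the terms with $u_i<u_j$ are integers, and the terms with $u_i>u_j$ add up to at most $1/18$. Thus $g$ is constant and equal to $\mathbf 1[j\in T]$ near $\hat wu_j$. It follows that $\hat\cL=0$ and that the Hessian $x^2g''(\hat wx)$ vanishes on $\cX$, so $\cH_1=0$.

The probabilities decrease in $j$, so the observed points have total mass at most $1-(n+1)^{-1/2}$. The points with $j<4(n+1)$ have total mass $1-\frac12(n+1)^{-1/2}$. Therefore $\cL\ge\frac12(n+1)^{-1/2}$ for every training set, which is incompatible with $\xi=O(n^{-3/4})$.
\end{proof}

\end{document}
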